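# Poissonization of Two Sparse High Dimensional Multinomial Samples: The Exact Order of the Le Cam Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when two multinomial samples can be replaced by independent Poisson counts in every inference problem that ignores the names of the categories. For sample sizes $n_1\le n_2$ and arbitrarily many categories, we show that the Le Cam distance between the two models has the exact order
$$\min\Big\{1,\ \Big(\frac{n_2}{n_1^3}\Big)^{1/8}+\Big(\frac{n_2\log n_1}{n_1^3}\Big)^{1/6}\Big\}.$$
No condition is placed on the cell probabilities. Hence the models are asymptotically equivalent if and only if $n_2\log n_1=o(n_1^3)$. As an application, tests of equality and neighborhood tests transfer between the models with a uniform bound on the loss of power.

## 1 Introduction

Let $\mathbf N_c\sim Multinomial(n_c,\mathbf P_c,k)$, $c=1,2$, be the independent rows of a $2\times k$ table, where $\mathbf P_c=(p_{c1},\dots,p_{ck})$. The dimension $k$ may be far larger than the sample sizes, so that most counts are small. Typical goals are to test $\mathbf P_1=\mathbf P_2$, to test whether the two vectors are close, and to estimate a distance between them. These problems are unchanged by a permutation of the columns, and we call such problems *invariant*.

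The usual first step is to replace the counts by independent Poisson variables with means $n_cp_{ci}$. Plunkett and Park (2017) build their two-sample statistic in this way, and then return to the multinomial model through a conditional central limit theorem. That argument concerns one statistic and uses four conditions, including $n_1\asymp n_2$. It leaves open whether the two models pose the same statistical problem.

We answer this question for all invariant problems with bounded loss at once. We determine the distance between the models up to absolute constants, for all pairs of large sample sizes. The only obstruction to equivalence is an imbalance between the two samples.

Section 2 reviews earlier work. Section 3 states the main theorem, and Section 4 proves it through five lemmas. Section 5 treats neighborhood tests, and Section 6 concludes. The longer proofs are in the Appendix.

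## 2 Existing Results on Poissonization

Steck (1957) and Morris (1975) obtain limit laws for sums over cells by conditioning Poisson counts on their total. Dümbgen et al. (2019) bound the error of the Poisson approximation for a set of cells of small total probability. For estimating functionals, it is known that Poissonization preserves the order of the sample complexity; see the discussion in Han et al. (2025). These results do not compare the two full experiments.

Le Cam (1974) and Mammen (1986) make such comparisons by measuring the information in additional observations. Low and Zhou (2007) prove equivalence for smooth densities, and show that it fails for parameter spaces that are too large. Ray and Schmidt-Hieber (2016) give upper bounds on the distance for Hölder classes. For a discrete distribution on $k$ points, about $n/\sqrt k$ observations can be added without detection (Axelrod et al., 2022). This covers the Poisson fluctuation $\sqrt n$ only when $k=o(n)$, which excludes sparse tables.

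We use invariance in place of smoothness or small dimension. To our knowledge, neither the resulting distance nor the threshold has been obtained before.

Several devices below are borrowed. We add synthetic observations, as in the work just cited, and choose them by the formulas of Good (1953) and Robbins (1956). The exchange of two columns is related to arguments of Greenshtein and Ritov (2009). Checking low frequencies against a higher one is in the spirit of Chao (1984). Quadratically spaced probabilities appear in Acharya et al. (2012), and the auxiliary gamma variable is standard (James et al., 2009).

## 3 New Result for Comparison of the Multinomial and Poisson Models

The *profile* of a table is the multiset of its columns. A function of the table is *symmetric* if it depends only on the profile. Let $\mathcal M(n_1,n_2)$ be the experiment in which we observe the profile of the multinomial table. Let $\mathcal P(n_1,n_2)$ be the corresponding experiment for independent Poisson counts. In both, $(\mathbf P_1,\mathbf P_2)$ ranges over all pairs of probability vectors of length $k$.

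The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels, of the worst-case total variation error in transforming the observation of $\mathcal E$ into that of $\mathcal F$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Define
$$d_n=(n_1n_2)^{1/4}+(n_2\log n_1)^{1/3}.$$

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for $n_0\le n_1\le n_2$ and $k\ge\min(d_n,n_1)$,*
$$c\min\{1,\sqrt{d_n/n_1}\}\ \le\ \Delta\big(\mathcal M(n_1,n_2),\mathcal P(n_1,n_2)\big)\ \le\ C\min\{1,\sqrt{d_n/n_1}\}.$$
*The upper bound holds for every $k$.*

*Proof.* See Section 4. ∎

**Corollary 1.** *Let $n_1\le n_2$ and $n_1\to\infty$. Then $\sup_k\Delta\to0$ if and only if $n_2\log n_1=o(n_1^3)$. If $n_1\asymp n_2$, then $\sup_k\Delta\asymp n_1^{-1/4}$.*

**Remark 1.** The first term of $d_n$ counts the columns whose pairs of means can be told apart. The second comes from the sparse cells of the first row. A large second sample can sort the columns into recognizable groups of size $c\log n_1$. In some groups, the first sample has already seen every category that it can produce. A synthetic new category would then be an impossible observation, and the data do not reveal where this is so. This mechanism determines the threshold.

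## 4 Proof of the Main Theorem

Throughout, $c$ and $C$ denote positive constants that do not depend on $k$, the sample sizes or the probabilities.

### 4.1 Adding observations

Let $a,b$ be sample sizes, in either order, and let $D$ be a large number such that
$$D\le\min(a,b),\qquad ab\le D^4,\qquad \max(a,b)\log D\le D^3.\tag{1}$$
Let $Z_i=(X_i,Y_i)$ be the columns of a Poisson table with means $\lambda_i=ap_{1i}$ and $\gamma_i=bp_{2i}$. Write $Z+e_i$ for the table with $X_i$ increased by one, and put $\partial_i\varphi=\varphi(Z+e_i)-\varphi(Z)$.

*Rates* are nonnegative statistics $\hat\lambda_i(Z)$ that are permuted along with the columns. We call them *accurate for a weight $\chi$* if, for all parameters and all symmetric $\varphi$ with $|\varphi|\le1$,
$$\Big|E\sum_i\chi(X_i)(\hat\lambda_i-\lambda_i)\partial_i\varphi\Big|\le C\sqrt D,\qquad E\Big|\sum_i\chi(X_i)(\hat\lambda_i-\lambda_i)\Big|\le C\sqrt{aD}.\tag{2}$$

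**Lemma 1.** *There are a constant $x_0$ and a weight $0\le\chi\le1$, with $\chi(x)=1$ for $x\ge x_0$, for which accurate rates exist.*

**Lemma 2.** *For each fixed $x\ge0$, accurate rates exist for the indicator of $\{x\}$.*

*Proofs.* See Appendices B and C. ∎

Taking convex combinations, we obtain accurate rates for $\chi\equiv1$.

**Lemma 3.** *Under (1), with $s_1=\lceil\sqrt a\rceil$ and $s_2=\lceil\sqrt b\rceil$,*
$$\delta\big(\mathcal M(a,b),\mathcal M(a+s_1,b+s_2)\big)\le C\sqrt{D/\min(a,b)}.$$

*Proof.* Let the kernel $H$ add one observation to the first row, in column $i$ with probability proportional to $\hat\lambda_i$. If all rates vanish, it chooses uniformly.

Let $P_m$ be the law of the profile given row totals $m$. Let $\pi_m$ be the Poisson probability of these totals, and put $m^+=m+(1,0)$. Define the measure $\mu_m=a^{-1}(\sum_i\hat\lambda_i)P_m$. The profile determines $m$, so we may choose $\varphi$ separately for each $m$. Then (2) gives
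$$\sum_m\big\|\pi_m(\mu_mH-P_{m^+})-\pi_{m^+}(\mu_{m^+}-P_{m^+})\big\|_1\le\frac{C\sqrt D}{a},\qquad \sum_m\pi_m\|\mu_m-P_m\|_1\le C\sqrt{\frac Da}.$$
On the window $|m_1-a|\le3s_1$, $|m_2-b|\le3s_2$, we have $\pi_m\asymp(s_1s_2)^{-1}$ and $|\pi_m/\pi_{m^+}-1|\le Ca^{-1/2}$. Hence the average of $\|\mu_mH-\mu_{m^+}\|_1$ over the window is at most $C\sqrt D/a$. The average of $\|\mu_m-P_m\|_1$ is at most $C\sqrt{D/a}$.

Random subsampling reduces the totals without error. Subsample to totals that are uniform on $[a-s_1,a]\times[b-s_2,b]$, and apply $H$ exactly $2s_1$ times. Replacing $P_m$ by $\mu_m$ at the two ends and telescoping, we bound the average error by
$$C\sqrt{D/a}+Cs_1\sqrt D/a\le C\sqrt{D/a}.$$
Do the same for the second row, and subsample to $(a+s_1,b+s_2)$. ∎

### 4.2 A criterion for lower bounds

A kernel may choose its output totals after looking at the data. The lower bound must allow for this selection.

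Put $r=\lfloor\sqrt{n_1}\rfloor$ and $\varepsilon=r/n_1$. Take a prior with independent columns $\theta_i=(\theta_{i1},\theta_{i2})$, and set $p_{ci}=\theta_{ic}/\sum_l\theta_{lc}$. Put $\tau_c=G_c/\sum_l\theta_{lc}$, with $G_1,G_2$ independent of each other and of everything else. Consider two laws.

- Under $\mathbb P$, the labeled table $x$ has totals $(n_1,n_2)$, and $G_c\sim Gamma(n_c,1)$.
- Under $\mathbb Q$, the labeled table $y$ has totals $(n_1+r,n_2)$, the variable $G_2$ is unchanged, and $(1+\varepsilon)G_1\sim Gamma(n_1+r,1)$.

The powers of $\sum_l\theta_{lc}$ cancel in the joint density. Thus, given $(x,\tau)$, the $\theta_i$ are independent under $\mathbb P$, with likelihoods $\prod_c\theta_{ic}^{x_{ic}}e^{-\tau_c\theta_{ic}}$. The same holds under $\mathbb Q$, with $y$ and $(1+\varepsilon)\tau_1$ in place of $x$ and $\tau_1$.

Take disjoint groups of columns. Let $\ell_j$ be a function of $\tau$, a profile $F$, and the $\theta_i$ in group $j$. We call this a *system of size $D'$* if the following conditions hold.

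**(a)** For every $F$, $E_{\mathbb P}(\ell_j\mid x,\tau)\le0$.

**(b)** With $\ell_j^*=\sup_F|\ell_j|$, we have $\sum_jE(\ell_j^*;\,\ell_j^*>\sqrt{D'})=O(n_1^{-2})$ under both laws.

**(c)** Under $\mathbb Q$, let $F$ be the profile of $y$, and let $u_j,v_j$ be the mean and variance of $\ell_j$ given $(y,\tau)$. All $u_j$ are nonnegative with probability $1-O(n_1^{-2})$. With probability at least $1/2$, $\sum_ju_j\asymp\varepsilon D'$ and $\sum_jv_j\le CD'$.

**Lemma 4.** *If a system of size $D'\le n_1$ exists and $D'$ is large enough, then $\delta(\mathcal M,\mathcal P)\ge c\sqrt{D'/n_1}$.*

*Proof.* Let $A$ be a large constant. Add the terms $\ell_j/(A\sqrt{D'})$ in order, stopping when the sum first leaves $[-1,1]$ or the terms run out. Call the result $S$, and let $\bar S$ be its truncation to $[-2,2]$. By (b), truncation changes expectations by $O(n_1^{-2})$.

Under $\mathbb Q$, conditional independence gives
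$$E(S\mid y,\tau)=\sum_j\mathbb Q(\text{term }j\text{ is reached}\mid y,\tau)\,\frac{u_j}{A\sqrt{D'}}.$$
Note that $\varepsilon D'\le\sqrt{D'}$. When both events in (c) hold, Kolmogorov's inequality shows that all these probabilities exceed $1/2$. Hence $E_{\mathbb Q}\bar S\ge c\varepsilon\sqrt{D'}$.

The gamma family with mean one and shape $\alpha$ has Fisher information at most $\alpha^{-2}$. So the two laws of $G_1$ are within $C\varepsilon$ in total variation. Since $D'$ is large, the last bound persists when $\tau$ is drawn as under $\mathbb P$.

Now score an arbitrary profile as follows. If its totals are at least $(n_1+r,n_2)$, subsample to these totals, draw $\tau$ as under $\mathbb P$, and report $\bar S$. Otherwise report zero.

Poisson totals are independent of $\theta$ and qualify with probability at least $c$. So a true Poisson profile has expected score at least $c\varepsilon\sqrt{D'}$. A profile generated from $x$ is conditionally independent of $(\theta,\tau)$ given $x$. By (a) and optional stopping, its expected score is at most $O(n_1^{-2})$. The score is bounded by 2 in absolute value, and the claim follows. ∎

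**Lemma 5.** *There is a system of size $D'\asymp\min\{n_1,(n_2\log n_1)^{1/3}\}$. If $n_2\log^4n_1\le n_1^3$, there is also one of size $D'\asymp(n_1n_2)^{1/4}$. In both, $D'$ and the number of columns used are at most $\min(d_n,n_1)$.*

*Proof.* See Appendix D. ∎

**Proof of Theorem 1.** If $n_2\log^4n_1>n_1^3$, the second term of $d_n$ is the larger one. So Lemmas 4 and 5 give the lower bound in all cases.

For the upper bound we may assume $4d_n\le n_1$. Then (1) holds with $D=2d_n$ for all totals in the rectangle $[n_1/2,2n_1]\times[n_2/2,2n_2]$. Iterate Lemma 3, subsampling when necessary to remain in the rectangle. For any $m,m'$ in it, this gives
$$\delta(\mathcal M(m),\mathcal M(m'))\le C\sqrt{d_n/n_1}\,\Big(1+\sum_c|m_c-m_c'|/\sqrt{n_c}\Big).$$
The Poisson totals $M$ are observed, have a known law, and satisfy $E|M_c-n_c|\le\sqrt{n_c}$. They leave the rectangle with probability at most $Ce^{-cn_1}$. Apply the last display with $(m,m')$ equal to $(n,M)$ and to $(M,n)$, where $n=(n_1,n_2)$, and average over $M$. ∎

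## 5 Neighborhood Test

Put $\eta=C\sqrt{d_n/n_1}$. Call a loss invariant if it does not change when $\mathbf P_1$ and $\mathbf P_2$ are permuted together.

**Corollary 2.** *Consider an invariant loss with values in $[0,1]$. Every symmetric procedure in one model has a counterpart in the other whose risk differs by at most $\eta$ at every parameter. Over any invariant parameter set, the minimax risks among all procedures based on the labeled table differ by at most $\eta$.*

*Proof.* Compose the procedure with the kernel constructed above. For the second claim, a random permutation of the columns makes any procedure symmetric without increasing its maximum risk. ∎

Plunkett and Park (2017) consider null hypotheses of the form
$$\|\mathbf P_1-\mathbf P_2\|_2^2\le\delta\sigma_k,\qquad \sigma_k^2=2\sum_i(p_{1i}/n_1+p_{2i}/n_2)^2,$$
for a tolerance $\delta\ge0$. These sets are invariant, as are total variation and Hellinger neighborhoods.

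Take any symmetric level-$\alpha$ test of such a hypothesis in the Poisson model. Transfer it, and multiply its rejection probability by $\alpha/(\alpha+\eta)$. The result has level $\alpha$ under multinomial sampling, and loses at most $(1+1/\alpha)\eta$ in power at every alternative. The same holds in the other direction.

## 6 Concluding Remarks

For invariant two-sample problems, Poissonization needs no assumption on the dimension or the cell probabilities. It is valid uniformly exactly when $n_2\log n_1=o(n_1^3)$.

The transferred procedure is randomized, and we do not claim that an arbitrary fixed statistic has the same law in both models. The constants have not been optimized. Our lower bound concerns $\delta(\mathcal M,\mathcal P)$, and the exact order of the reverse deficiency remains open.

## Appendix

### A. Preliminaries

For Poisson or binomial $Y$, the Chernoff bound gives
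$$P(|\sqrt Y-\sqrt{EY}|\ge t)\le2e^{-t^2}.\tag{3}$$
Let $X\sim Poisson(\lambda)$ and $T=T(X,\lambda)=\sqrt X\,|\log(\lambda/X)|$. For each $q>0$ there is an $x_1$ such that
$$E(e^{qT};X\ge x_1)\le C_q,\qquad E(Xe^{qT};X\ge x_1)\le C_q\lambda.\tag{4}$$

To see this, use Stirling's formula and $e^u-1-u\ge\min(u^2,|u|)/3$. They give $P(X=x)\le x^{-1/2}e^{-\min(T^2,\sqrt xT)/3}$. If $\sqrt x\ge3(q+2)$, then $P(X=x)e^{(q+1)T}\le C_qx^{-1/2}e^{-T}$. The sum over $x$ is bounded, because $T\ge\min(\sqrt x,|\sqrt x-\sqrt\lambda|)$. Finally, $x\le\lambda e^T$.

We say that $U$ *represents* $\sum_ig_i\partial_i$ if $E\sum_ig_i\partial_i\varphi=E\varphi U$ for all bounded symmetric $\varphi$. Taking $\varphi=1$ shows that $EU=0$. We also use this notion conditionally.

### B. Proof of Lemma 1

**Boxes.** Fix a large constant $j_0$. For $j>j_0$, let $\chi_j$ be the piecewise linear function that equals 1 at $j^2$ and vanishes outside $((j-1)^2,(j+1)^2)$. Put $\chi=\sum_j\chi_j$.

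Partition the values of $Y$ into singletons below $j_0^2$ and intervals $[j'^2,(j'+1)^2)$, $j'\ge j_0$. A *box* is the product of $[(j-1)^2,(j+1)^2]$ with one of these sets. We define rates in each box, to be used with weight $\chi_j$.

It suffices to treat one residue class of $j$ modulo 3, so that the boxes are disjoint. Condition on which columns lie in which box. The columns remain independent.

Fix a box $B$ with $K\ge1$ columns. Put
$$z=\Big(\frac{x-j^2}{j},\frac{y-j'^2}{j'}\Big),\qquad t_i=\Big(j\log\frac{\lambda_i}{j^2},\ j'\log\frac{\gamma_i}{j'^2}\Big),\qquad \tau=\max_i|t_i|,$$
omitting the second coordinates if the second side is a singleton. Let $\nu$ be the product Poisson law with means $(j^2,j'^2)$, conditioned on $B$. It is within constant factors of the uniform law. Column $i$ has law $f_i=\nu M_{t_i}$, where $M_t=e^{t\cdot z}/\nu(e^{t\cdot z})$.

Let $\mathcal C_T$ be the set of mixtures of the $M_t$ with $|t|\le T$. On $[-3,4]^2$ its members are at least $e^{-CT}$. Their derivatives of order at most $p$ are bounded by $C_pe^{CT}$, with $C$ independent of $p$.

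Put $\nabla g(x,y)=j\{g(x+1,y)-g(x,y)\}$ and $s_M=\nabla M/M$. Then $j^2+js_M>0$, and $s_{M_{t_i}}$ is the constant $s_i=(\lambda_i-j^2)/j$. For $\bar M=K^{-1}\sum_iM_{t_i}$ and $\bar s=s_{\bar M}$, we have
$$\sum_if_i(\bar s-s_i)=0.\tag{5}$$

**An interpolation bound.** For a small constant $\vartheta$, put $T=\vartheta\log K$, $J=\lceil K^\vartheta\rceil$ and $p=\lceil1/\vartheta\rceil$. Starting from a corner, fill $B$ with as many whole tiles of $w_1\times w_2$ lattice points as fit. Here $w_1=\max(1,\lfloor j/(pJ)\rfloor)$, and $w_2$ is defined likewise, with $w_2=1$ for a singleton side. Let $\|g\|_*$ be the largest absolute average of $g$ over a tile.

If the $z$-derivatives of $g$ of order $p$ are bounded by $G$, then
$$|g|+|\nabla g|+|\nabla^2g|\le C_pJ^2(\|g\|_*+GJ^{-p}),\tag{6}$$
for those differences that involve only points of $B$.

To prove (6), freeze any coordinate with $w_c=1$. In the other coordinates take $p$ consecutive tiles near a given real point. On these tiles, the Taylor polynomial of degree $p-1$ at that point has error $O(GJ^{-p})$.

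Measure length in tile units. Averaging over a tile then acts on polynomials by a triangular matrix with unit diagonal and bounded entries. A polynomial of degree less than $p$ is also controlled by its values on a unit grid with $p$ points per side. So all Taylor coefficients are $O(\|g\|_*+GJ^{-p})$ in tile units. This gives (6) if $w_1\ge2$. If $w_1=1$, then $j<2pJ$, and we bound the differences by $(2j)^2\max|g|$.

**The rates.** Split the $K$ columns into two parts by fair coins. From either part, estimate the average of $\bar M$ on a tile $R$ by
$$\frac2{K|R|}\sum_{i\text{ in the part}}\frac{1\{Z_i\in R\}}{\nu(Z_i)}.$$
This estimator is unbiased with variance at most $CJ^4/K$, and there are at most $CJ^2$ tiles. Choose $\hat M\in\mathcal C_T$ to minimize the largest discrepancy from these estimates. Give column $i$ the rate $j^2+js_{\hat M}(Z_i)$, with $\hat M$ fitted to the other part. Finally, average the rates over the coins.

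Put $v=\chi_j(s_{\hat M}-\bar s)$, extended by zero, and $\|v\|=\max|v|+\max|\nabla v|$. There are two cases.

- If $\tau\le T$, then $\bar M\in\mathcal C_T$, so $E\|\hat M-\bar M\|_*^2\le CJ^6/K$. By (6), $KE\|v\|^2\le C_\vartheta K^{C\vartheta}$.
- If $\tau>T$, then $\|v\|\le Ce^{C\tau}$ and $K\le e^{\tau/\vartheta}$.

Choose $\vartheta$ small and then $q$ large. In both cases,
$$KE\|v\|^2\le CK^{1/8}e^{C\tau}\le CW_B^{1/4},\qquad W_B=\sum_{i\text{ in }B}e^{q|t_i|}.\tag{7}$$

**Representation.** Let $g$ vanish on the upper edge of the first side of $B$, and extend it by zero. By summation by parts, $jg(Z_i)\partial_i$ is represented by
$$\delta_ig=j\{(X_i/\lambda_i)g(X_i-1,Y_i)-g(Z_i)\},\qquad|\delta_ig|\le Ce^{C\tau}\|g\|.$$
Split $s_{\hat M}-s_i$ as $(s_{\hat M}-\bar s)+(\bar s-s_i)$. Given the coins and the other part, the variables $\delta_iv$ in one part are independent and centered. By (7), after enlarging $q$, their sum has second moment at most $CW_B^{1/4}$.

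For the second term, put $h_i=\delta_i\{\chi_j(\bar s-s_i)\}$. Then $Eh_i=0$ and $|h_i|\le Ce^{C\tau}$, and (5) gives $\sum_if_ih_i=0$. Exchanging columns $i$ and $l$, we find for symmetric $\varphi$ that
$$\sum_{i\ne l}E\Big[\varphi\,h_i(Z_i)\frac{f_i(Z_l)}{f_l(Z_l)}\Big]=\sum_{i\ne l}E\Big[\varphi\,\frac{(f_ih_i)(Z_l)}{f_l(Z_l)}\Big]=-\sum_lE\varphi\,h_l(Z_l).$$
So $\sum_ih_i(Z_i)$ may be replaced by
$$\frac1K\sum_{i\ne l}h_i(Z_i)\Big(1-\frac{f_i(Z_l)}{f_l(Z_l)}\Big).$$
Both factors are centered, so terms from different unordered pairs are orthogonal. The second moment is therefore at most $Ce^{C\tau}$.

The representatives of different boxes are conditionally independent and centered. Thus the first quantity in (2) is at most $C(E\sum_BW_B^{1/4})^{1/2}$.

By (5), $\sum_i\chi_j(X_i)(\bar s(Z_i)-s_i)$ is centered. Together with (7), this shows that a box contributes at most $Cj\sqrt K\,W_B^{1/8}$ to the second quantity in (2). Also $E\sum_Bj^2K\le Ca$. By Cauchy–Schwarz, it remains to prove $E\sum_BW_B^{1/4}\le CD$.

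**Counting boxes.** We have $|t_i|\le C\{1+T(X_i,\lambda_i)+T(Y_i,\gamma_i)\}$, with the last term omitted for singleton sides. Choose $j_0$ large enough for (4).

For dyadic $u$, consider the boxes whose lower corner $(x,y)$ satisfies
$$u\le\max(\sqrt{xD/a},\sqrt{yD/b})<2u.$$
By (4), their expected total weight is at most $CD/u^2$. This suffices for $u\ge1$, since $W_B^{1/4}\le W_B$. For $u<1$ there are at most $Cu\sqrt{ab}/D\le CuD$ such boxes. By Hölder's inequality they contribute at most $C(uD)^{3/4}(D/u^2)^{1/4}=CDu^{1/4}$. Summing over $u$ completes the proof. ∎

### C. Proof of Lemma 2

Call column $i$ *lower* if $X_i=x$, *upper* if $X_i=x+1$, and a *marker* if $X_i=x+101$. We construct rates for $o_i=\lambda_i/(x+1)$, and multiply them by $x+1$ at the end. The basic identity is
$$E[o_l1\{l\text{ lower}\}g(Z+e_l)]=E[1\{l\text{ upper}\}g(Z)].\tag{8}$$

#### C.1 The rates

Put $L=\log D$, $m=\max(L,a/D)$ and $R_*=\sqrt{b/D}$. By (1), $R_*\sqrt m\le D$. Divide the values of $Y$ into *ranges* $[R^2,4R^2)$, for $R=1,2,4,\ldots\le R_*$, and put $s=R/R_*$. Add the range $\{0\}$, with $s=1/D$.

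Columns beyond the last range get rate zero. By (8), their error is represented by a sum of independent centered variables, with variance at most $C\sum_iP(Y_i>R_*^2)\le CD$. Their expected total of $o_i1\{i\text{ lower}\}$ is at most $D$. So they satisfy (2).

In a range, put
$$h=s^{2/3}m^{-1/4},\qquad\sigma=s^{3/100}/810,\qquad\Lambda=C_1\{h\sqrt L+\log(m/s)\},$$
where $C_1$ is a large constant.

If $R>L$, cut the range into *cells* of between $\lceil hR\rceil$ and $2\lceil hR\rceil$ consecutive integers, using singletons if $hR\le1$. Join consecutive cells into *blocks* of length of order $R\sqrt L$. In the other ranges, each integer is both a cell and a block.

For a set $w$ of $Y$-values, let $K_0(w)$, $K_1(w)$ and $K_*(w)$ count its lower columns, upper columns and markers. Let $O(w)$ be the sum of $o_i$ over its lower columns.

Go through the cells $Q$ of each block from left to right. Start with $\beta=C_1L/\sigma$, and set
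$$S_Q=K_1(Q)-s^3K_*(Q)-\Lambda/\sigma,\qquad\rho_Q=(S_Q-\beta_Q)_+,\qquad\beta_{\rm next}=(\beta_Q-S_Q)_+.$$
Each lower column in $Q$ gets the rate $\rho_Q/K_0(Q)$. This is the Good–Turing rate with part of its numerator held in reserve.

A range has at most $CDs^{1/3}m^{-1/4}$ cells, and
$$\Lambda\cdot\#\text{cells}+L\cdot\#\text{blocks}\le CDs^{1/4}.$$
For $R>L$, these bounds follow from $\#\text{cells}\le3R/h$ and $R\sqrt m\le sD$. Otherwise there are at most $3L^2$ cells, while $s\ge1/D$ and $m\le D^2$.

The expected numbers of upper columns and of markers in a range are at most $\min(a,D/s^2)\le D\sqrt m/s$. Summing the recursion therefore gives
$$E\sum_Q\{1+K_1(Q)-\rho_Q+h^2K_1(Q)\}\le CDs^{1/4}/\sigma.\tag{9}$$
Suppose that $\rho_Q>0$, and that $w$ consists of $j$ consecutive cells of the block, ending at $Q$. The recursion also gives
$$\sigma\{K_1(w)-s^3K_*(w)\}\ge\sigma\rho_Q+j\Lambda,\tag{10}$$
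with an additional $C_1L$ on the right if $w$ starts at the beginning of the block.

For every fixed $w$ in the range,
$$E\exp\big(\sigma\{K_1(w)-s^3K_*(w)\}-O(w)\big)\le1.\tag{11}$$
Indeed, let $\pi_0,\pi_1,\pi_*$ be the probabilities of the three types for one column. Then $\pi_1=o\pi_0$ and $\pi_*\ge\pi_1(o/101)^{100}$. If $o\ge404s^{-3/100}$, then $\pi_*(1-e^{-\sigma s^3})\ge2\sigma\pi_1$. Otherwise $\pi_0(1-e^{-o})\ge\pi_1/(1+o)\ge2\sigma\pi_1$. Either quantity offsets $\pi_1(e^\sigma-1)$, and independence gives (11).

In each cell, split the total rate as
$$\rho=rO+\rho',\qquad r=\min\{\rho/\max(O,1),\,2/\sigma\}.$$
If $\rho'>0$, then $O\le1+\sigma\rho/2$. So (10) and (11) give
$$E(e^{\sigma\rho/2};\rho'>0)\le e^{1-\Lambda}.\tag{12}$$

We can now prove the second bound in (2). The total error over the cells is
$$\sum_Q(K_1-O)-\sum_Q(K_1-\rho)-\sum_Q\rho1\{K_0=0\}.$$
The first sum is centered with variance at most $Ca$. The other two have expectation at most $CD\le C\sqrt{aD}$, by (9) and (12).

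#### C.2 The main part $rO$

Condition on which columns are lower or upper, without distinguishing the two types, and on their cells. Condition also on all other columns. The cells are then independent.

Fix a cell and condition further on the other cells. Then $\rho=(K_1-\beta')_+$ for a constant $\beta'$. The indicators $\xi_i$ of being upper are independent with means $p_i=o_i/(1+o_i)$, and they are independent of the $Y_i$.

Exchanging $Y_i$ and $Y_l$ has likelihood ratio $\varrho_{il}=(\gamma_i/\gamma_l)^{Y_l-Y_i}$. Let $y_Q$ be the left end of the cell, and put $a_i=\exp\{5R|\log(\gamma_i/y_Q)|\}$. In singleton cells put $a_i=\varrho_{il}=1$. Then $|\varrho_{il}-1|\le4ha_ia_l$.

With all sums over lower columns, the exchange gives
$$E\sum_i\Big(\frac{rO}{K_0}-o_i\Big)\partial_i\varphi=E\sum_lo_l(r-1)\partial_l\varphi+E\sum_{i,l}\frac{ro_l}{K_0}(\varrho_{il}-1)\varphi(Z+e_l).$$
Let $r_l\le r$ be the value of $r$ when the upper column $l$ is made lower. By (8), the left side is represented by $U_1+U_2$, where
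$$U_1=(K_1-O)(r-1)-\sum_{l\text{ upper}}(r-r_l),\qquad U_2=\sum_{l\text{ upper}}\ \sum_{i\text{ lower}}\frac{r_l(\varrho_{il}-1)}{K_0+1}.$$

Put $\mu=\sum p_i=EK_1=EO$ and $M=1+\mu$. For a large constant $q$, put $V=\sum_i\{(1+o_i)a_i\}^q$ and $\kappa=1+V/M$. In the range $\{0\}$, insert a factor $p_i$ in each term of $V$. By (4), $E\sum_Q(M+V)\le CD/s^2$ in every range.

Let $\lesssim$ hide factors $C\kappa^{C'/q}$, with $C'$ independent of $q$. Hölder's inequality gives $\sum p_i\{(1+o_i)a_i\}^u\lesssim M$ for fixed $u$. By Rosenthal's inequality, $K_1-\mu$ and $O-\mu$ then have $L^8$ norms $\lesssim\sqrt M$.

*The term $U_1$.* The event $\{M\ge4,\ O\ge M/4,\ K_1\le2M\}$ fails with probability $\lesssim M^{-4}$. Since $|U_1|\le C(K_1+O)/\sigma$, its complement contributes $\lesssim\sigma^{-2}$ to $EU_1^2$. On the event, $r=\rho/O$ and $r-r_l\le C(1+o_l)/M$, so
$$|U_1|\le\frac CM\Big\{(K_1-O)^2+|K_1-O|\min(M,\beta')+\sum_{l\text{ upper}}(1+o_l)\Big\}.$$
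Chebyshev's inequality gives $\min(M,\beta')\le C\{1+E\min(K_1,\beta')\}$. Hence
$$EU_1^2\lesssim\sigma^{-2}\{1+E(K_1-\rho)\}.$$

*The term $U_2$.* It vanishes in singleton cells. Otherwise it is centered given $\xi$, and the Efron–Stein inequality gives
$$E(U_2^2\mid\xi)\le\frac{Ch^2}{\sigma^2}\Big(\sum_{\rm upper}a_l^2\Big)\Big(\sum_{\rm lower}a_i^2\Big)(K_0+K_1)(K_0+1)^{-2}.$$
Put $M_0=1+EK_0$. From $\mu^2\le EK_0\sum p_io_i$ we get $M\lesssim M_0$. The four random factors have $L^4$ norms $\lesssim M$, $M_0$, $M_0$ and $M_0^{-2}$. The first three bounds follow from Hölder's and Rosenthal's inequalities, and the last from the Chernoff bound. Thus $EU_2^2\lesssim\sigma^{-2}h^2M$.

*Summation.* Choose $q$ so that the hidden factor is at most $C\kappa^{1/20}$. Put $g_Q=1+E(K_1-\rho)+h^2M$. Since $g_Q\le2M$,
$$E(U_1+U_2)^2\le C\sigma^{-2}g_Q^{19/20}(M+V)^{1/20}.$$
Each representative depends only on its own cell and earlier cells, and is centered given the earlier cells. So the representatives are orthogonal. By (9) and Hölder's inequality, a range contributes at most
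$$C\sigma^{-2}(Ds^{1/4}/\sigma)^{19/20}(D/s^2)^{1/20}\le CDs^{1/25}$$
to the second moment. The sum over ranges is at most $CD$.

#### C.3 The remainder $\rho'$

We first discard the remainder of a cell $Q$ on each of the following events.

1. $R>L$, and some lower or upper column of the block has $|\sqrt{\gamma_i}-\sqrt y|>C_2\sqrt L$ for some $y$ in the block.
2. $\rho_Q>0$, but $O(w)<1$ for the part $w$ of the block up to and including $Q$.
3. $\rho'>0$ and $\sigma\rho>L^2$.
4. $K_1(Q)>L^3\{1+O(Q)\}$.

For large $C_1$ and $C_2$, the probability that any of these occurs anywhere is $O(D^{-6})$. For the first, use (3) and $P(Y_i\ge1,Y_i\in A)\le\gamma_iP(Y_i+1\in A)$. For the second and third, use (10)–(12).

For the fourth, the probability that some column with $o_i>L^{3/2}$ is upper is at most $Cae^{-L^{3/2}/2}$. For the remaining columns, the proof of (11) gives $E\exp\{K_1/(4L^{3/2})-O\}\le1$.

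Since $\sum\rho\le\sum X_i$ and $a\le D^3$, the discarded part contributes $O(1)$ to (2). In what remains, $\rho$ and $K_1$ are at most $(m/s)^C$ whenever $\rho'>0$.

For the representation, condition as in C.2, but only on the blocks of the lower and upper columns, and not on their cells. Let $\mathcal E_j$ be the event that $Q$ has a positive retained remainder, that $K_0(Q)\ge1$, and that the shortest run $w$ of cells ending at $Q$ with $O(w)\ge1$ has $j$ cells. By (10)–(12), its unconditional probability is at most $e^{1-j\Lambda/2}$.

Outside the first discarded event, the probability function of $Y_i$ varies over $w$ by a factor of at most $B_j=e^{Cj(1+h\sqrt L)}$, for each lower or upper column of the block.

To raise a lower column $i$ in $Q$, choose a lower column $l$ in $w$ with probability $o_l/O(w)$, exchange $Y_i$ and $Y_l$, and raise $l$. This produces the same profile and preserves the conditioning. It multiplies the probability of the table by $o_l\varrho_{il}$.

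Each resulting table has at most $\{K_1(Q)+1\}K_0(w)$ preimages. By Cauchy–Schwarz, the density of the resulting measure has unconditional second moment at most
$$E\Big[\rho'^2\,\frac{\{K_1(Q)+1\}K_0(w)}{K_0(Q)\,O(w)}\,B_j^2;\ \mathcal E_j\Big].$$
The representative $U_{Q,j}$ is this density minus $\rho'1_{\mathcal E_j}$.

Given the set of lower columns in $w$, each falls in $Q$ independently with probability at least $c/(jB_j)$. So $K_0(w)/\{1+K_0(Q)\}$ has $L^2$ norm at most $CjB_j$ outside the first discarded event. Another use of Cauchy–Schwarz gives
$$EU_{Q,j}^2\le(m/s)^C\exp\{Cj(1+h\sqrt L)-j\Lambda/4\},$$
with $C$ independent of $C_1$.

A block has at most $(m/s)^C$ pairs $(Q,j)$. For large $C_1$, the sum of their representatives has second moment at most 1. These sums are conditionally independent and centered across blocks, and there are at most $CD$ blocks. The first bound in (2) follows. ∎

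### D. Proof of Lemma 5

Put $L=\log n_1$. Unused columns have probability zero in both rows.

#### D.1 Small groups with a hidden support

Take $J=\lfloor c\min\{n_1/L,(n_2/L^2)^{1/3}\}\rfloor$ groups of $K=\lfloor L/10\rfloor$ columns, and put $D'=JK$. In group $j$, let $\theta_{i1}\sim Bernoulli(1/2)$ and $\theta_{i2}=j^2$. Add one column with $\theta=(n_1,0)$.

The square roots of the expected second counts are equally spaced, with spacing at least $\sqrt{n_2/(KJ^3)}$. Assign each observed column to the nearest of these values, including zero. For small $c$, (3) shows that all assignments are correct with probability $1-O(n_1^{-2})$.

Let $s_j$ be the sum of $\theta_{i1}$ over group $j$. Let $V_j(F)$ count the columns assigned to $j$ that have a positive first entry, capped at $K$. Put $\pi(t)=1/(1+e^t)$ and $g(v)=v+(K-v)\pi(\tau_1)$. Define
$$\ell_j=g(V_j)-s_j-K2^K1\{s_j<V_j\}.$$

Suppose that $x$ has $v'$ positive first entries in group $j$. Then $s_j-v'$ is conditionally $Binomial(K-v',\pi(\tau_1))$. If $V_j\le v'$, condition (a) holds because $g$ is increasing. If $V_j>v'$, it holds because $s_j=v'$ has probability at least $2^{-K}$. Condition (b) holds since $2K2^K\le\sqrt{D'}$.

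Under $\mathbb Q$, with correct assignments, the penalty vanishes. Then
$$u_j=(K-V_j)\{\pi(\tau_1)-\pi((1+\varepsilon)\tau_1)\}\ge0,\qquad v_j\le K.$$
With probability tending to one, $\tau_1\in[1/4,2]$ and $\sum(K-V_j)\ge\sum(K-s_j)\ge D'/3$. This proves (c).

#### D.2 A grid of resolvable columns

**The prior.** Put $D_1=(n_1n_2)^{1/4}$, $m_c=n_c/D_1$ and $W=\lceil D_1^{1/20}\rceil$. By assumption $m_2\ge m_1\ge L$, and also $\sqrt{m_1m_2}=D_1$.

Use one column for each integer point $g$ with $0\le g_c\le\sqrt{m_c}/2$ and both $\lfloor g_c/W\rfloor$ even. Their number is $D'\asymp D_1$. Group them by the values of $\lfloor g_c/W\rfloor$, so that group $j$ has $K_j\le W^2$ columns. Let the $\theta_{ic}\sim Gamma(\alpha_{ic},1)$ be independent, with $\alpha_{ic}=m_c+g_{ic}\sqrt{m_c}$.

We have $A_c:=\sum_i\alpha_{ic}\asymp n_c$ and $E(\theta_{ic}\mid\mathbf P_c)=A_cp_{ci}$. Jensen's inequality and the binomial and gamma moment generating functions give
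$$Ee^{t|y_{ic}-Ey_{ic}|/\sqrt{m_c}}\le C_t,\qquad\mathbb Q(y_{ic}>C_0m_c)\le e^{-5m_c},\tag{13}$$
for each fixed $t$ and a suitable $C_0$. The same bounds hold for $x$.

Assign each nonzero observed column to the group of the nearest mean $Ey_i$, with coordinate $c$ measured in units of $\sqrt{m_c}$. Different groups are at least $cW$ apart. So, with probability $1-O(n_1^{-2})$, all assignments are correct, all $y_{ic}\le C_0m_c$, and $\tau_1\asymp1$. Call this event $\mathcal G$.

**The functions $\ell_j$.** Put $\Gamma_{ic}=(1+\tau_c)\theta_{ic}$, $\iota=\sqrt{-1}$, and
$$\xi_i(\omega)=\prod_c\exp\{(1-e^{-\iota\omega_c})\Gamma_{ic}-\iota\omega_c\alpha_{ic}\}.$$
Integrals below are averages over $\omega\in\prod_c[0,m_c^{-1/2}]$.

Under $\mathbb P$, $\Gamma_{ic}$ is conditionally gamma with shape $\alpha_{ic}+x_{ic}$ and scale 1. Under $\mathbb Q$ the shape is $\alpha_{ic}+y_{ic}$, and the scale in the first row is $q=(1+\tau_1)/\{1+(1+\varepsilon)\tau_1\}$. With $\psi=q+(1-q)e^{\iota\omega_1}$, we obtain
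$$E_{\mathbb P}(\xi_i\mid x,\tau)=e^{\iota\omega\cdot x_i},\qquad\mu_i:=E_{\mathbb Q}(\xi_i\mid y,\tau)=e^{\iota\omega\cdot y_i}\psi^{-(\alpha_{i1}+y_{i1})}.$$

Let $\alpha^{(j)}$ be one of the values $\alpha_{i1}$ in group $j$. Let $T_j(\omega)$ be the sum of $e^{\iota\omega\cdot z}\psi^{-(\alpha^{(j)}+z_1)}$ over the columns $z$ of $F$ assigned to $j$. Set $T_j=0$ unless there are exactly $K_j$ such columns, all with $z_1\le C_0m_1$. With sums over group $j$, define
$$\ell_j=\int\Big\{\sum_i(|\xi_i|^2-1)-\Big|\sum_i\xi_i-T_j\Big|^2\Big\}.$$

**Conditions (a) and (b).** The conditional variances cancel, so
$$E_{\mathbb P}(\ell_j\mid x,\tau)=-\int\Big|\sum_ie^{\iota\omega\cdot x_i}-T_j\Big|^2\le0.$$
This is (a).

Next, $|\psi|^2=1-2q(1-q)(1-\cos\omega_1)$, so $|T_j|\le CK_j$. Also $|\xi_i|^2\le\exp(\sum_c\Gamma_{ic}/m_c)$. By (13), every fixed moment of $\ell_j^*/W^4$ is bounded under both laws. Since $W^4\asymp D_1^{1/5}$ and $D_1\ge\sqrt{n_1}$, Markov's inequality gives (b).

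**Condition (c).** Work on $\mathcal G$, where $1-q\asymp\varepsilon$. We have $|\log\psi|\le C\varepsilon/\sqrt{m_1}$ and $|\alpha_{i1}-\alpha^{(j)}|\le W\sqrt{m_1}$. Hence $b_j:=\sum_i\mu_i-T_j$ is $O(K_j\varepsilon W)$. Moreover $|\mu_i|^2-1\asymp\varepsilon m_1\omega_1^2$. Since $\varepsilon W^4\to0$,
$$u_j=\int\Big\{\sum_i(|\mu_i|^2-1)-|b_j|^2\Big\}\asymp\varepsilon K_j.$$

Put $\zeta_i=\xi_i-\mu_i$. Up to a conditional constant, $\ell_j$ equals
$$\sum_i\int\big(|\xi_i|^2-|\zeta_i|^2-2\,\mathrm{Re}\,\zeta_i\bar b_j\big)-\sum_{i\ne l}\int\zeta_i\bar\zeta_l.$$
The first sum has conditional variance at most $CK_j$. In the second, different unordered pairs are orthogonal, and $\int\zeta_i\bar\zeta_l$ is an orthogonal projection of $\int\xi_i\bar\xi_l$.

The integrand $\xi_i\bar\xi_l$ factors over $c$. Write its $c$th factor as $e^{\iota\omega_c\Delta_c}H_c(\omega_c)$, where
$$\Delta_c=E(\Gamma_{ic}-\Gamma_{lc}\mid y,\tau)-(\alpha_{ic}-\alpha_{lc}).$$
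The gamma shapes are of order $m_c$. Direct differentiation therefore shows that $\sup|H_c|+m_c^{-1/2}\sup|H_c'|$ has bounded conditional second moment.

We have $\Delta_2=y_{i2}-y_{l2}$ and $\Delta_1=q(y_{i1}-y_{l1})+o(\sqrt{m_1})$. Integration by parts in each coordinate now gives
$$v_j\le CK_j+C\sum_{i\ne l}\prod_c\big(1+|y_{ic}-y_{lc}|/\sqrt{m_c}\big)^{-2}.$$
Use (13) and the inequality $(1+|u+v|)^{-1}\le(1+|v|)/(1+|u|)$. The expectation of each product is at most $C\prod_c(1+|g_{ic}-g_{lc}|)^{-2}$, which has a bounded sum over $l$. Thus $E_{\mathbb Q}(\sum_jv_j;\mathcal G)\le CD'$, and Markov's inequality completes (c). ∎
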